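# Self-Tuned Sparse Bayesian Learning: Collapse to Zero and the Role of Variance Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—An empirical rule of Luo et al. tunes the shape parameter in sparse Bayesian learning (SBL). In simulations it brings both conventional SBL and its unitary approximate message passing version (UAMP-SBL) close to the support oracle. UAMP-SBL also averages the posterior variances to save computation. In this work, we ask whether the rule depends on this approximation, and show that in the long run it does. With exact variances and known noise level, for every real nonzero matrix and every initialization, pruning one coefficient forces the whole estimate to zero. So does a posterior that stays sufficiently close to a sparse signal for logarithmically many iterations. For fixed dimensions, independent active columns and high signal-to-noise ratio (SNR), a run that locates the signal in a bounded number of iterations departs from the oracle after order SNR/log SNR iterations, and loses the signal after order SNR²/log SNR. With averaged variances, in the same regime, a fixed point matches the oracle whenever the sparsity is below the rank. For known noise level, we give a sharp criterion for its local stability. The criterion always holds at sparsity rates of at least 1/4. At any fixed rate, it holds with high probability for large right-rotationally invariant matrices, whatever their spectrum.

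## I. Introduction

We study the estimation of a sparse vector $\mathbf x$ from $\mathbf y=\mathbf{Ax}+\mathbf w$ by sparse Bayesian learning (SBL) [1], [2]. SBL gives each coefficient a Gaussian prior, whose precision has a Gamma hyperprior and is learned from the data. A coefficient is pruned when its precision tends to infinity, and the shape parameter $\epsilon$ of the hyperprior controls how readily this happens.

Luo et al. [3], following the preliminary work [4], proposed to recompute $\epsilon$ in each iteration from the arithmetic and geometric means of the precisions. They used this rule in conventional SBL and in UAMP-SBL, an algorithm built on unitary approximate message passing (UAMP) [5]. Both came close to the support-oracle bound in simulations. The analysis in [3] treats a fixed $\epsilon$ and an identity matrix, and leaves the rule itself for future work. Gao et al. [6] later trained a neural network to take its place.

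Recent SBL theory covers pruning criteria [7], stationary points under fixed hyperpriors [8], convergence through majorization [9], and large-system behavior without a hyperprior [10]. These results concern a fixed objective function, whereas the rule changes the objective at every step. For message passing, Rangan et al. [11] established local stability of damped algorithms by linearization, an approach that we also take. Guo and Xi [5] computed the spectrum of UAMP with Gaussian priors. Their calculation applies one gain to all coordinates, which corresponds to equal prior variances and excludes sparse fixed points.

UAMP-SBL replaces the $N$ posterior variances with their average. In [3] this reduces complexity, and the versions with and without averaging are reported to perform comparably. We ask whether the tuning rule still works when the variances are exact.

We show that it then works only temporarily. Self-tuned SBL with known noise level prunes either no coefficient or all of them, and its posterior cannot remain concentrated near a nonzero sparse signal. These statements are nonasymptotic and hold for every nonzero matrix and every initialization. For fixed dimensions and high SNR, we determine how long a successful run lasts. In the same regime, under rank conditions, we prove that averaging creates a fixed point with oracle accuracy. We characterize its local stability when the noise level is known, and also when it is learned and $\mathbf A$ has orthonormal rows. Convergence of UAMP-SBL from its default initialization is not claimed.

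Section II recalls the two algorithms. Section III analyzes self-tuned SBL, Section IV analyzes variance averaging, and Section V concludes. Proofs are in the appendices.

All data are real and logarithms are natural. The columns of the $M\times N$ matrix $\mathbf A\ne\mathbf 0$ are $\mathbf a_n$. The support $S$ of $\mathbf x$ has size $k$, with $0<k<N$, and $\rho=k/N$. A subscript $S$ selects entries or columns, and $[\cdot]_{SS}$ selects a principal submatrix. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\cdot$ and $./$ for entrywise product and division. The geometric mean of the entries of $\mathbf u$ in $S$ is $\mathrm{GM}_S(\mathbf u)$.

## II. Background

### A. Self-Tuned SBL

The model is
$$\mathbf y=\mathbf{Ax}+\mathbf w,\tag{1}$$
with noise precision $\beta=\sigma^{-2}$. For a positive vector $\boldsymbol\gamma$, let
$$D(\boldsymbol\gamma)=\log\Big(\frac1N\sum_n\gamma_n\Big)-\frac1N\sum_n\log\gamma_n.\tag{2}$$
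This quantity is nonnegative and invariant under scaling of $\boldsymbol\gamma$. The rule of [3] is $\epsilon=\frac12\sqrt{D(\boldsymbol\gamma)}$, with the rate parameter of the hyperprior set to zero.

Write $c_t=1+2\epsilon_t$ and $\boldsymbol\Gamma^t=Diag(\boldsymbol\gamma^t)$. From any $\boldsymbol\gamma^0>0$ and $\epsilon_0\ge0$, *self-tuned SBL* [3, Sec. IV] repeats
$$\mathbf Z^t=(\beta\mathbf A^T\mathbf A+\boldsymbol\Gamma^t)^{-1},\qquad \hat{\mathbf x}^t=\beta\mathbf Z^t\mathbf A^T\mathbf y,\qquad e_n^t=(\hat x_n^t)^2+Z^t_{n,n},\tag{3}$$
$$\gamma_n^{t+1}=c_t/e_n^t,\qquad c_{t+1}=1+\sqrt{D(\boldsymbol\gamma^{t+1})}.\tag{4}$$
We consider the iteration without a stopping rule.

### B. UAMP-SBL

Let $\mathbf A=\mathbf U\boldsymbol\Lambda\mathbf V$ be a singular value decomposition. Put $\mathbf r=\mathbf U^T\mathbf y$, $\boldsymbol\Phi=\boldsymbol\Lambda\mathbf V$ and $\boldsymbol\lambda=\boldsymbol\Lambda\boldsymbol\Lambda^T\mathbf 1$. With $v$ denoting the estimated noise variance, [3, Algorithm 2] takes the following form.

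**Algorithm 1** (one iteration of UAMP-SBL)

1. $\mathbf u=\mathbf r-\boldsymbol\Phi\hat{\mathbf x}+\tau_x\boldsymbol\lambda\cdot\mathbf s$
2. $v\leftarrow\frac1M\sum_m\Big[\frac{v^2u_m^2}{(v+\tau_x\lambda_m)^2}+\frac{v\tau_x\lambda_m}{v+\tau_x\lambda_m}\Big]$
3. $\mathbf s\leftarrow\mathbf u./(v\mathbf 1+\tau_x\boldsymbol\lambda)$
4. $1/\tau_q=\frac1N\sum_m\lambda_m/(v+\tau_x\lambda_m)$
5. $\mathbf q=\hat{\mathbf x}+\tau_q\boldsymbol\Phi^T\mathbf s$
6. $d_n=1/(1+\tau_q\gamma_n)$ and $\hat x_n\leftarrow d_nq_n$
7. $\tau_x\leftarrow\frac1N\sum_n\tau_qd_n$
8. $\gamma_n\leftarrow(1+2\epsilon)/(\hat x_n^2+\tau_x)$
9. $\epsilon\leftarrow\frac12\sqrt{D(\boldsymbol\gamma)}$

Line 7 is the variance averaging. We call this algorithm the *learned-noise* version. The *known-noise* version omits Line 2 and keeps $v=\sigma^2$. After the first iteration, both are maps on the state $(\hat{\mathbf x},\mathbf s,\tau_x,\boldsymbol\gamma)$, to which $v$ is appended if it is learned.

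## III. Long-Run Behavior of Self-Tuned SBL

We say that a run *collapses* if $\gamma_n^t\to\infty$ for every $n$ and $\hat{\mathbf x}^t\to\mathbf 0$. Define
$$Y=1+\beta\|\mathbf y\|^2,\qquad K=\beta Y\max_n\|\mathbf a_n\|^2,\qquad H=36\sqrt N K.\tag{5}$$

### A. Pruning

***Proposition 1:*** The following hold for every $\mathbf A\neq\mathbf 0$, $\mathbf y$, $\beta>0$ and initialization.

(a) Suppose that $\max_n\gamma_n^{t_1}\ge\max\{H,\,3\min_n\gamma_n^{t_1}\}$ for some $t_1\ge1$. Then the run collapses at a geometric rate, and $\epsilon_t$ has a finite positive limit.

(b) If $\gamma_n^t\to\infty$ for one index $n$, then the run collapses.

*Proof:* See Appendix A.

Two remarks are in order.

1. The mechanism is a feedback loop. A pruned precision is multiplied by about $1+2\epsilon$ in each iteration. This increases $D$, and hence $\epsilon$, for as long as some other coefficient survives.
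2. Let $\mathbf A=\mathbf I$. If $\beta y_n^2\le1$, then $\gamma_n^{t+1}\ge\gamma_n^t+\beta^2/(2\beta+\gamma_n^t)$ for any $\epsilon_t\geq0$ [3, Sec. IV], so $\gamma_n^t\to\infty$. With Gaussian noise, the run therefore collapses with probability at least $1-0.32^{N-k}$, at every SNR. For a fixed $\epsilon$, by contrast, large coefficients have stable finite precisions [3, Theorem 1].

### B. Loss of Accuracy

For a general matrix, a run might keep every precision finite and still approximate the signal well. We now exclude this. Let $\mu$ be the geometric mean of $|x_n|$ over $S$. Iteration $t$ is called *$\delta$-accurate* if
$$|\hat x_n^t-x_n|\le\delta|x_n|\quad(n\in S),\qquad \frac1{N-k}\sum_{n\notin S}e_n^t\le\delta^2\mu^2.\tag{6}$$
The second condition bounds the posterior mean squared error off the support. Let
$$\nu=\frac{\beta\|\mathbf w\|^2}{4(N-k)},\qquad D_\delta=\log(1-\rho)+2\rho\log\frac{1-\delta}{\delta}.$$

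***Theorem 1:*** Let $0<\delta\le1/3$ satisfy $D_\delta>0$ and
$$\theta:=\frac{1+\nu}{1+\sqrt{D_\delta}}+\frac{\rho\delta}{(1-\rho)(1-\delta)}<1.\tag{7}$$
Put $J=\lceil\log(1+H\mu^2)/\log(1/\theta)\rceil$. For every $\mathbf A\ne\mathbf 0$ and every initialization, a run with $J+2$ consecutive $\delta$-accurate iterations collapses. In particular, no run is $\delta$-accurate for all large $t$.

*Proof:* See Appendix B.

We make the following observations on Theorem 1.

1. Condition (7) holds for all $\delta$ below a threshold that depends only on $\rho$ and $\nu$. For Gaussian noise, $\nu$ concentrates around $M/(4(N-k))$. Thus the threshold does not shrink with the SNR, or with the dimension at fixed ratios.
2. Take $M=800$, $N=1000$, $\rho=0.1$ and an SNR of 50 dB, as in [3, Sec. IV]. With the representative values $\beta\|\mathbf w\|^2=M$, $Y=8\times10^7$ and $\beta\mu^2\max_n\|\mathbf a_n\|^2\le10^6$, the choice $\delta=0.1$ gives $\theta<0.79$ and $J+2\le170$.
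3. The theorem applies to any decomposition (1). Very small entries of the signal can therefore be counted as noise.

### C. Time Scales at High SNR

A collapse can be certain long before it is visible. To quantify this, fix $\mathbf A$, $\mathbf x$ and a vector $\mathbf z$, set $\mathbf w=\sigma\mathbf z$, and let $\sigma\to0$. Then $\beta$ is proportional to the SNR. Assume that $\mathbf G=\mathbf A_S^T\mathbf A_S$ is invertible. Define vectors $\mathbf x^o$ and $\mathbf h$, both zero off $S$, by
$$\mathbf x_S^o=\mathbf G^{-1}\mathbf A_S^T\mathbf y,\qquad \mathbf h_S=\mathbf G^{-1}(\mathbf 1./\mathbf x_S).$$
Thus $\mathbf x^o$ is the support-oracle least squares estimate, whose error is $O(\sigma)$.

***Theorem 2:*** There is $\delta_0>0$, depending only on $\mathbf A,\mathbf x,\mathbf z$, with the following property. Fix the initialization and an index $t_0$, and suppose that iteration $t_0$ is $\delta_0$-accurate for all small $\sigma$.

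(a) If $t\ge\log^2\beta$ and $(t\log t)/\beta\to\zeta\in[0,\infty)$, then
$$\frac{\hat{\mathbf x}^t-\mathbf x^o}{\sigma}\longrightarrow-\sqrt{\rho\zeta/2}\;\mathbf h.\tag{8}$$

(b) For every $\alpha>0$ there are $C_1,C_2>0$ such that the following holds for all small $\sigma$. If $\log^2\beta\le t\le C_1\beta^2/\log\beta$, then
$$\|\hat{\mathbf x}^t-\mathbf x\|\le\alpha,\qquad 8\epsilon_t^2=\rho t\,\big(\log t+O(\log\log\beta)\big).$$
If $t\ge C_2\beta^2/\log\beta$, then $\|\hat{\mathbf x}^t\|\le\alpha$.

*Proof:* See Appendix C.

When $\mathbf A$ has full column rank, the hypothesis holds with $t_0=0$ for every initialization, since $\hat{\mathbf x}^0\to\mathbf x$ and $\mathbf Z^0\to\mathbf 0$. For a wide matrix, it says that the algorithm has located the signal to a fixed tolerance.

Theorem 2 reconciles Theorem 1 with the simulations in [3]. At high SNR, a successful run matches the oracle over a long range of stopping times. This range ends at order $\beta/\log\beta$, and the signal is lost at order $\beta^2/\log\beta$.

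## IV. Impact of Variance Averaging in UAMP-SBL

Averaging breaks the feedback loop. In Line 8 of Algorithm 1, $\gamma_n$ is proportional to $(1+\hat x_n^2/\tau_x)^{-1}\le1$. Jensen's inequality and $d_n^2\le d_n$ then give, in every iteration,
$$4\epsilon^2\le\log\Big(1+\frac{\|\hat{\mathbf x}\|^2}{N\tau_x}\Big)\le\log\Big(1+\frac{\max_nq_n^2}{\tau_q}\Big).\tag{9}$$
We show that the resulting $\epsilon$ is large enough to suppress the noise and small enough to preserve the signal.

Keep the setting of Section III-C. Assume also that $k<\operatorname{rank}\mathbf A$ and that $\mathbf z$ is not in the range of $\mathbf A_S$. Define the unique $\kappa>0$ and the number $\chi$ by
$$\sum_m\frac{\kappa\lambda_m}{1+\kappa\lambda_m}=k,\qquad \chi=\Big\|\big[\kappa\mathbf A^T\mathbf A(\mathbf I+2\kappa\mathbf A^T\mathbf A)^{-1}\big]_{SS}\Big\|.\tag{10}$$
A fixed point is *stable* if the spectral radius of its Jacobian is below one, in which case nearby runs converge to it geometrically. It is *unstable* if the spectral radius exceeds one.

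***Theorem 3:*** Under these assumptions, the following hold for all small $\sigma$.

(a) Each version of UAMP-SBL has a fixed point with
$$\hat{\mathbf x}=\mathbf x^o+O\Big(\frac{\sigma}{\sqrt{\log\beta}}\Big),\qquad 4\epsilon^2=\rho\log\beta+O(1),\qquad \frac{\tau_x}{\tau_q}\to\rho.\tag{11}$$
In the learned-noise version, $v=(1+o(1))\|\mathbf y-\mathbf A\mathbf x^o\|^2/(M-k)$.

(b) In the known-noise version, this fixed point is stable if $\chi<2\rho$ and unstable if $\chi>2\rho$.

(c) If $\mathbf A\mathbf A^T$ is a multiple of $\mathbf I$, the criterion in (b) also applies to the learned-noise version.

*Proof:* See Appendix D.

***Proposition 2:*** (a) If $\rho\ge1/4$, then $\chi<2\rho$ for every matrix covered by Theorem 3. If $\rho<1/4$, there is an invertible diagonal matrix with $\chi>2\rho$.

(b) Fix $S$ and any $\boldsymbol\Lambda$ of rank greater than $k$, and let $\mathbf V$ be a Haar orthogonal matrix. Then $\mathbf G$ is almost surely invertible and, provided $\rho^2\sqrt N>1$,
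$$\Pr(\chi\ge2\rho)\le3.5\exp\big(-(\rho^2\sqrt N-1)^2/18\big).$$

*Proof:* See Appendix E.

These results lead to the following remarks.

1. The bound in Proposition 2(b) does not involve the singular values, and it allows $k$ up to the rank minus one. This is a local, high-SNR explanation of the robustness to ill-conditioned and low-rank matrices reported in [3].
2. The averaging is essential. Suppose that Line 8 uses individual variances $\tau_{q_n}d_n$, as with the vector step sizes of UAMPv1 in [3]. The precision update is then the scalar case of (3) and (4), with observation $q_n$ and noise precision $1/\tau_{q_n}$. On any run where these stay bounded, the estimates (13) of Appendix A hold with suitable $K$ and $Y$. They are all that Proposition 1 needs, so pruning one coefficient again causes collapse.
3. Theorem 3 also explains the square root in the rule. At a fixed point, $q_n=f(\hat x_n)$, where
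$$f(u)=u+\frac{(1+2\epsilon)\tau_qu}{u^2+\tau_x}.$$
Here $\tau_x$ acts like the smoothing parameter in reweighted least squares [12]. With the values in (11), the first positive local maximum of $f$ is at $u\sim\sqrt{\tau_x}$. The branch of small estimates therefore ends at
$$\frac{q^2}{\tau_q}\sim\frac{(1+2\epsilon)^2\tau_q}{4\tau_x}\sim\frac14\log\beta.$$
The unknown sparsity rate cancels. What remains is a threshold logarithmic in the SNR, as in the Bayesian information criterion [13].

## V. Conclusion

We have shown that the shape rule of [3] behaves differently with exact and with averaged posterior variances. With exact variances, accurate sparse recovery cannot persist, so the stopping rule is an essential part of the algorithm. With averaged variances, under the rank conditions of Theorem 3, a fixed point has oracle accuracy at high SNR, and for known noise its stability is decided by one matrix norm. Open problems include convergence to this point from the default initialization, stability with learned noise for general matrices, and versions of Theorems 2 and 3 that are uniform in the dimension.

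## Appendix A: Proof of Proposition 1

Let $m_n^t=\gamma_n^te_n^t$, so that $\gamma_n^{t+1}=c_t\gamma_n^t/m_n^t$. Drop the index $t$ for the moment. The vector $\hat{\mathbf x}$ minimizes $\beta\|\mathbf y-\mathbf{Au}\|^2+\mathbf u^T\boldsymbol\Gamma\mathbf u$, so
$$\boldsymbol\Gamma\hat{\mathbf x}=\beta\mathbf A^T(\mathbf y-\mathbf A\hat{\mathbf x}).\tag{12}$$
Comparison with $\mathbf u=\mathbf 0$ gives $\|\mathbf y-\mathbf A\hat{\mathbf x}\|\le\|\mathbf y\|$ and $\gamma_n\hat x_n^2\le\beta\|\mathbf y\|^2$. Also, $(\gamma_n+\beta\|\mathbf a_n\|^2)^{-1}\le Z_{n,n}\le\gamma_n^{-1}$. Hence
$$|\hat x_n|\le\frac{\sqrt K}{\gamma_n},\qquad \frac1{1+K/\gamma_n}\le m_n\le\min\Big\{1+\frac K{\gamma_n},\,Y\Big\}.\tag{13}$$
In particular, $|\gamma_n^{t+1}/c_t-\gamma_n^t|\le K$.

Replacing two entries $\gamma_i,\gamma_j$ by their mean preserves the arithmetic mean and leaves $D$ nonnegative. Therefore
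$$D(\boldsymbol\gamma)\ge\frac1N\log\frac{(\gamma_i+\gamma_j)^2}{4\gamma_i\gamma_j}.\tag{14}$$

*Part (a).* Let $i$ and $j$ index the largest and smallest entries of $\boldsymbol\gamma^{t_1}$. Put $P_t=\prod_{s=t_1}^{t-1}c_s$ and $c_*=1+1/(3\sqrt N)$. If $c_s\ge c_*$ for $t_1\le s<t$, then for all $n$,
$$|\gamma_n^t/P_t-\gamma_n^{t_1}|\le K\sum_{s=t_1}^{t-1}P_s^{-1}\le4\sqrt NK=H/9.\tag{15}$$
Thus $\gamma_i^t/P_t\ge\frac89\gamma_i^{t_1}$ and $\gamma_j^t/P_t\le\frac49\gamma_i^{t_1}$. By (14), $D(\boldsymbol\gamma^t)\ge N^{-1}\log(9/8)>1/(9N)$, so $c_t\ge c_*$. By induction,
$$c_t\ge c_*,\qquad \gamma_i^t\ge\tfrac89HP_t\qquad(t\ge t_1).\tag{16}$$

The increments of $\gamma_n^t/P_t$ are absolutely summable, so $\gamma_n^t/P_t\to\ell_n\ge0$, with $\ell_i>0$. Suppose that $\ell_n=0$ for some $n$. Then $\gamma_i^t/\gamma_n^t\to\infty$, and $c_t\to\infty$ by (14). Since $\gamma_n^{t+1}\ge c_t\gamma_n^t/Y$, we get $\sum_t1/\gamma_n^t<\infty$. But then (13) gives
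$$\ell_n\ge\gamma_n^{t_1}\prod_{t\ge t_1}(1+K/\gamma_n^t)^{-1}>0,$$
a contradiction. Hence every $\ell_n$ is positive, and every precision grows geometrically. By (13), $\hat{\mathbf x}^t\to\mathbf 0$ geometrically. Finally, $c_t\to1+\sqrt{D(\boldsymbol\ell)}\in[c_*,\infty)$.

*Part (b).* If $\max_n\gamma_n^t\ge3\min_n\gamma_n^t$ infinitely often, part (a) applies. Otherwise the smallest precision is eventually at least a third of the largest, so it tends to infinity, and (13) completes the proof. ∎

## Appendix B: Proof of Theorem 1

Let $\bar e_t=\mathrm{GM}_{S^c}(\mathbf e^t)$. The arithmetic mean of $\mathbf 1./\mathbf e^t$ is at least $(1-\rho)/\bar e_t$. Therefore
$$D(\boldsymbol\gamma^{t+1})\ge\log(1-\rho)+\rho\log\frac{\mathrm{GM}_S(\mathbf e^t)}{\bar e_t}.\tag{17}$$
If iteration $t$ is $\delta$-accurate, then $\bar e_t\le\delta^2\mu^2$ and $\mathrm{GM}_S(\mathbf e^t)\ge(1-\delta)^2\mu^2$. Hence $c_{t+1}\ge1+\sqrt{D_\delta}$.

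Suppose that iterations $t-2$, $t-1$ and $t$ are $\delta$-accurate, and put $\mathbf u=\mathbf y-\mathbf A\hat{\mathbf x}^t$. The inner product of (12) with $\hat{\mathbf x}^t-\mathbf x$ is
$$\sum_n\gamma_n^t\hat x_n^t(\hat x_n^t-x_n)=\beta\mathbf u^T(\mathbf w-\mathbf u)\le\beta\|\mathbf w\|^2/4.\tag{18}$$
For $n\in S$, accuracy gives
$$\gamma_n^t\le\frac{c_{t-1}}{(1-\delta)^2x_n^2},\qquad \hat x_n^t(x_n-\hat x_n^t)\le\delta(1-\delta)x_n^2.$$
Insert these into (18) and use $\gamma_n^tZ_{n,n}^t\le1$ to obtain
$$\frac1{N-k}\sum_{n\notin S}m_n^t\le1+\nu+\frac{\rho\delta\,c_{t-1}}{(1-\rho)(1-\delta)}\le\theta c_{t-1}.$$
Since $e_n^t/e_n^{t-1}=m_n^t/c_{t-1}$, the inequality of arithmetic and geometric means gives $\bar e_t\le\theta\bar e_{t-1}$.

At the last index $t$ of $J+2$ consecutive accurate iterations, it follows that $\bar e_t\le\theta^J\mu^2\le1/H$. Thus $\max_n\gamma_n^{t+1}\ge H$. Moreover,
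$$\frac{\max_n\gamma_n^{t+1}}{\min_n\gamma_n^{t+1}}\ge\frac{\mathrm{GM}_S(\mathbf e^t)}{\bar e_t}\ge\frac{(1-\delta)^2}{\delta^2}\ge4.$$
The run collapses by Proposition 1(a). The last assertion follows because $\hat{\mathbf x}^t\to\mathbf 0$ is incompatible with (6). ∎

## Appendix C: Proof of Theorem 2

Constants do not depend on $\sigma$ or $t$, and $C$ may change from line to line. Note that $Y$ is of order $\beta$, while $K$ and $H$ are of order $\beta^2$. Let $E_t=\max_{n\notin S}e_n^t$.

*1) One-step estimates.* Suppose that $|\hat x_n^{t-1}-x_n|\le|x_n|/2$ on $S$. Write $c=c_{t-1}$, $E=E_{t-1}$ and $\omega^2=\sigma^2+E/c$. Then $\gamma_n^t\le Cc$ on $S$ and $\gamma_n^t\ge c/E$ off $S$. Define $\|\mathbf u\|_*^2=\mathbf u^T(\mathbf Z^t)^{-1}\mathbf u$. Since $\mathbf A_S$ is injective,
$$\|\mathbf u\|\le C(\|\mathbf{Au}\|+\|\mathbf u_{S^c}\|)\le C\omega\|\mathbf u\|_*,$$
and so $\|\mathbf Z^t\|\le C\omega^2$.

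The error $\boldsymbol\Delta=\hat{\mathbf x}^t-\mathbf x$ satisfies $(\mathbf Z^t)^{-1}\boldsymbol\Delta=\beta\mathbf A^T\mathbf w-\boldsymbol\Gamma^t\mathbf x$. Taking the inner product with $\boldsymbol\Delta$ gives $\|\boldsymbol\Delta\|_*\le\|\mathbf z\|+Cc\omega$. Also, $E_t\le(E/c)(1+\|\boldsymbol\Delta\|_*^2)$. Hence there is $C_0\ge1$, depending only on $\mathbf A,\mathbf x,\mathbf z$, such that
$$\|\hat{\mathbf x}^t-\mathbf x\|\le C_0(\sigma+\sqrt E+E+c\sigma^2),\qquad\|\mathbf Z^t\|\le C_0(\sigma^2+E),\tag{19}$$
$$E_t\le C_0E\,(1/c+c\sigma^2+E).\tag{20}$$

*2) The accurate phase.* Choose $\alpha_0\le1/(6C_0)$ so small that (19) implies $|\hat x_n^t-x_n|\le|x_n|/2$ on $S$ whenever $\sigma,E,c\sigma^2\le\alpha_0$. Under these conditions, (20) gives $E_t\le3C_0E$. It gives $E_t\le E/2$ if also $c\ge1/\alpha_0$.

By (17), there is $\alpha_1\le\alpha_0$ such that $E_t\le\alpha_1$, together with $|\hat x_n^t|\ge|x_n|/2$ on $S$, implies $c_{t+1}\ge1/\alpha_0$. Choose $\delta_0\le1/3$ with $N\delta_0^2\mu^2\le\alpha_1/(3C_0)$, so that $E_{t_0}\le\alpha_1/(3C_0)$.

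Let $T\le\infty$ be the first $t\ge t_0$ with $c_t>\alpha_0\beta$. Induction shows that, for $t_0<t\le T$, (19) applies and
$$|\hat x_n^t-x_n|\le|x_n|/2\ \ (n\in S),\qquad E_t\le\alpha_12^{-(t-t_0-1)},\qquad c_t\ge1/\alpha_0>2.\tag{21}$$

By (13), $\gamma_n^t/Y\le\gamma_n^{t+1}\le c_t(\gamma_n^t+K)$. Since $D(\boldsymbol\gamma)\le2\max_n|\log\gamma_n|$, for each fixed $t$ we have $|\log\gamma_n^t|=O(\log\beta)$ and $c_t=O(\sqrt{\log\beta})$. In particular, $T>t_0+2$ for small $\sigma$.

*3) Growth of the shape parameter.* Put $\Pi_t=\sum_{s<t}\log c_s$. Then
$$-\log e_n^t=\log\gamma_n^0+\Pi_t-\sum_{s\le t}\log m_n^s.$$
For $n\notin S$ and $t\le T$, (13) and (21) bound the absolute value of the last sum by
$$O(\log\beta)+\sum_{s\ge0}\log(1+C\beta^22^{-s})=O(\log^2\beta).$$
For $n\in S$ and $t_0<t\le T$, (19) and (21) give $\log e_n^t=O(1)$.

The vector equal to $1$ on $S$ and to $\exp(\Pi_t)$ elsewhere has $D=\rho\Pi_t+O(1)$. Changing the logarithm of each entry by at most $\ell$ changes $D$ by at most $2\ell$. Therefore
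$$(c_{t+1}-1)^2=\rho\Pi_t+O(\log^2\beta),\qquad0\le t\le T,\tag{22}$$
where the indices $t\le t_0$ are covered by the bounds at the end of Step 2.

In this range, $(t-t_0-1)\log2\le\Pi_t\le t\log\beta$. Hence $c_t^2\le C(t+1)\log^2\beta$, and $c_t^2\ge t/C$ once $t\ge\log^3\beta$. As $c_t\ge1$, it follows that $\log c_t=\frac12\log(t+1)+O(\log\log\beta)$ for all $t\le T$. Summing and substituting into (22) gives
$$4\epsilon_t^2=\tfrac\rho2\,t\log t+O(t\log\log\beta+\log^2\beta),\qquad1\le t\le T.\tag{23}$$

For $t\le\min\{T,C_1\beta^2/\log\beta\}$, this yields $c_t\sigma^2\le\sqrt{C_1}+o(1)$. If $C_1<\alpha_0^2$, we must therefore have $T>C_1\beta^2/\log\beta$. After decreasing $C_1$ according to $\alpha$, (19), (21) and (23) prove the first assertion of (b).

*4) Proof of (a).* For $t$ as in (a), the quantities $E_{t-2},E_{t-1},E_t$ are smaller than every power of $\sigma$. In particular, $\hat{\mathbf x}^t_{S^c}=o(\sigma)$. The rows of (12) in $S$ then give
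$$\hat{\mathbf x}_S^t-\mathbf x_S^o=-\sigma^2\mathbf G^{-1}(\boldsymbol\Gamma^t\hat{\mathbf x}^t)_S+o(\sigma).$$
By (23), $\sigma c_{t-1}$ and $\sigma c_{t-2}$ tend to $\sqrt{\rho\zeta/2}$. By (19), for $n\in S$,
$$\gamma_n^t\hat x_n^t=c_{t-1}\hat x_n^t/e_n^{t-1}=c_{t-1}(1/x_n+o(1)).$$
This proves (8).

*5) The time of collapse.* By (21), Proposition 1(a) applies at $t_1=\lceil\log^2\beta\rceil$. By (19), $\min_n\gamma_n^{t_1}\ge1/C$. Let $T'$ be the first $t\ge t_1$ with $\min_n\gamma_n^t\ge H$. Since $c_*(H-K)\ge H$, this inequality persists. By (13), $\|\hat{\mathbf x}^t\|\le\sqrt{NK}/H=O(1/\beta)$ for all $t\ge T'$. It remains to bound $T'$.

For $t_1\le t<T'$, (14) and (16) give $N(c_t-1)^2\ge\log P_t-2$. As $N\ge2$, we have $Nc_t^2\ge\log P_t$. Thus $u_j=\log P_{t_1+j}$ satisfies
$$u_j\ge j\log c_*,\qquad u_{j+1}-u_j\ge\tfrac12\log(u_j/N)\qquad(1\le j<T'-t_1).$$
Insert the first bound into the second and sum. Together with the first bound, this gives $u_j\ge j\log(j+1)/C$. Inserting this improved bound and summing again gives
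$$u_j\ge\tfrac j2\log(j\log j)-Cj\qquad(2\le j\le T'-t_1).$$

Take $j=\lceil C'\beta^2/\log\beta\rceil$ with $C'$ large, and suppose that $T'>t_1+j$. Then $u_j-j\log Y\ge j$. By (13),
$$\min_n\gamma_n^{t_1+j}\ge\exp(u_j)Y^{-j}/C\ge\exp(j)/C>H,$$
a contradiction. Hence $T'=O(\beta^2/\log\beta)$, which completes (b). ∎

## Appendix D: Proof of Theorem 3

*1) Rescaling.* Let $L=\sqrt{\rho\log\beta}$ and $\mathbf p=(p_1,p_2,p_3)=(1/L,\sigma,\sigma L)$. Write
$$\hat{\mathbf x}=\mathbf x+\sigma\boldsymbol\xi,\qquad\gamma_n=Lg_n\ \ (n\in S),\qquad\gamma_n=L\beta g_n\ \ (n\notin S).$$
In this appendix, $\tau_x,\tau_q,v$ denote the original quantities divided by $\sigma^2$, and $\mathbf s$ denotes the original vector multiplied by $\sigma$. This affine change of variables preserves fixed points and Jacobian eigenvalues. A superscript $+$ marks an updated value.

Lines 1–4 keep their form, with $\mathbf U^T\mathbf z$ and $\boldsymbol\xi$ in place of $\mathbf r$ and $\hat{\mathbf x}$. Lines 5–7 become
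$$\xi_n^+=d_n\big[\xi_n+\tau_q(\boldsymbol\Phi^T\mathbf s^+)_n-p_3\tau_qg_nx_n\big],\qquad\tau_x^+=\frac{\tau_q}N\sum_nd_n,$$
where $d_n=(1+p_2p_3\tau_qg_n)^{-1}$ on $S$ and $d_n=p_1/(p_1+\tau_qg_n)$ off $S$. Furthermore, $D(\boldsymbol\gamma)=L^2+R$, with
$$R=\log\Big(\frac1N\sum_{n\notin S}g_n+\frac{p_2^2}N\sum_{n\in S}g_n\Big)-\frac1N\sum_n\log g_n.$$
With $\bar c=p_1+\sqrt{1+p_1^2R}$, Line 8 becomes
$$g_n^+=\frac{\bar c}{(x_n+p_2\xi_n^+)^2+p_2^2\tau_x^+}\ \ (n\in S),\qquad g_n^+=\frac{\bar c}{(\xi_n^+)^2+\tau_x^+}\ \ (n\notin S).$$

These formulas define a map $F_{\mathbf p}$ that is jointly smooth in the state and $\mathbf p$ near $\mathbf p=\mathbf 0$, for positive $\tau_x$, $v$ and $\mathbf g$. In the limit map $F_{\mathbf 0}$, $d_n$ is the indicator of $S$, and no update depends on $\mathbf g$.

*2) A fixed point of the limit map.* Let $\mathbf z_\perp$ be the component of $\mathbf z$ orthogonal to the range of $\mathbf A_S$. Set $v=1$ for known noise and $v=\|\mathbf z_\perp\|^2/(M-k)$ for learned noise. Substitution, using (10), shows that $F_{\mathbf 0}$ fixes
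$$\boldsymbol\xi=(\mathbf x^o-\mathbf x)/\sigma,\qquad\mathbf s=\mathbf U^T\mathbf z_\perp/v,\qquad\tau_x=\kappa v,$$
with $g_n=x_n^{-2}$ on $S$ and $g_n=1/\tau_x$ off $S$. This point does not depend on $\sigma$. It satisfies $\tau_q=\tau_x/\rho$ and $\boldsymbol\Phi_S^T\mathbf s=\mathbf 0$.

In the Jacobian, the columns for $\mathbf g$ and the rows for $\boldsymbol\xi_{S^c}$ vanish, so these variables contribute only zero eigenvalues. Perturb the other variables by
$$d\boldsymbol\xi_S=v\boldsymbol\xi',\qquad d\mathbf s=\mathbf s',\qquad d\tau_x=\tau_x\psi,\qquad dv=v\phi.$$
Let $b_m=\kappa\lambda_m/(1+\kappa\lambda_m)$, $\mathbf B=Diag(\mathbf b)$ and $\bar b=\sum_mb_m^2/k\in(0,1)$. Differentiation gives
$$\mathbf s'^+=\mathbf B\mathbf s'-(\mathbf I-\mathbf B)(\boldsymbol\Phi_S\boldsymbol\xi'+\phi^+\mathbf s),\qquad\boldsymbol\xi'^+=\boldsymbol\xi'+\frac\kappa\rho\boldsymbol\Phi_S^T\mathbf s'^+,\tag{24}$$
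$$\psi^+=\bar b\psi+(1-\bar b)\phi^+.\tag{25}$$
For known noise, $\phi=\phi^+=0$. For learned noise, $v\|\mathbf s\|^2=M-k$, and Line 2 gives
$$M\phi^+=(2M-k)\phi+2v\mathbf s^T\big[\mathbf B\mathbf s'-(\mathbf I-\mathbf B)(\boldsymbol\Phi_S\boldsymbol\xi'+\phi\mathbf s)\big]+k(1-\bar b)(\psi-\phi).\tag{26}$$

*3) Proof of (a).* We check that $1$ is not an eigenvalue. A fixed vector of (24) satisfies $\boldsymbol\Phi_S^T\mathbf s'=\mathbf 0$ and $\mathbf s'=-\boldsymbol\Phi_S\boldsymbol\xi'-\phi\mathbf s$. Hence $\mathbf G\boldsymbol\xi'=\mathbf 0$, so $\boldsymbol\xi'=\mathbf 0$ and $\mathbf s'=-\phi\mathbf s$. By (25), $\psi=\phi$. In the learned-noise case, (26) reduces to $M\phi=k\phi$. Thus $\phi=0$ in both cases, and the vector is zero.

By the implicit function theorem, $F_{\mathbf p}$ has a fixed point within $O(\|\mathbf p\|)=O(1/L)$ of the one above. Undoing the scaling proves (a). By continuity of eigenvalues, it suffices to prove (b) and (c) for $F_{\mathbf 0}$.

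*4) Proof of (b).* Equation (25) contributes the eigenvalue $\bar b<1$. Let $\eta$ be an eigenvalue of (24) with $|\eta|\ge1$. Then $\mathbf s'=-(\eta\mathbf I-\mathbf B)^{-1}(\mathbf I-\mathbf B)\boldsymbol\Phi_S\boldsymbol\xi'$, so we may normalize $\|\boldsymbol\xi'\|=1$. Add or remove zeros so that $\mathbf b$ has length $N$. Since $\kappa\lambda_m(1-b_m)=b_m$, the eigenvalue equation is equivalent to
$$\rho(1-1/\eta)\boldsymbol\xi'+\mathbf V_S^TDiag\Big(\frac{b_i}{\eta-b_i}\Big)\mathbf V_S\boldsymbol\xi'=\mathbf 0.\tag{27}$$
Put $\omega_i=|(\mathbf V_S\boldsymbol\xi')_i|^2$. Injectivity of $\mathbf A_S$ gives $\sum_i\omega_ib_i>0$, and (27) implies
$$\rho(1-1/\eta)+\sum_i\frac{\omega_ib_i}{\eta-b_i}=0.\tag{28}$$
This excludes real $\eta\ge1$. If $\eta$ is not real, take imaginary parts of (28) and of (28) multiplied by $\eta$:
$$\frac\rho{|\eta|^2}=\sum_i\frac{\omega_ib_i}{|\eta-b_i|^2},\qquad\rho=\sum_i\frac{\omega_ib_i^2}{|\eta-b_i|^2}.$$
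Their ratio gives $|\eta|^2\le\max_ib_i<1$, a contradiction.

The remaining case is $\eta=-\ell$ with $\ell\ge1$. By (27), this is an eigenvalue exactly when $\rho$ is an eigenvalue of
$$\mathbf W(\ell)=\mathbf V_S^TDiag\Big(\frac{b_i}{\ell+b_i/\ell+1+b_i}\Big)\mathbf V_S.$$
These positive semidefinite matrices are nonincreasing in $\ell\ge1$ and tend to zero, and $\|\mathbf W(1)\|=\chi/2$. If $\chi<2\rho$, no such $\ell$ exists. If $\chi>2\rho$, then $\|\mathbf W(\ell)\|=\rho$ for some $\ell>1$. This proves (b).

*5) Proof of (c).* Here $\mathbf B=b\mathbf I$ and $\bar b=b=k/M$. Decompose $\mathbf s'=\alpha\mathbf s+\mathbf s'_\perp$ orthogonally. Since $\boldsymbol\Phi_S^T\mathbf s=\mathbf 0$, the pair $(\boldsymbol\xi',\mathbf s'_\perp)$ evolves as for known noise, with one copy of the eigenvalue $b$ removed. The other variables satisfy
$$\phi^+=b(2-b)\phi+b(1-b)(2\alpha+\psi),$$
$$\alpha^+=b\alpha-(1-b)\phi^+,\qquad\psi^+=b\psi+(1-b)\phi^+.$$
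Thus $\alpha+\psi$ is multiplied by $b$. On the invariant plane $\alpha+\psi=0$, the characteristic polynomial is
$$\eta^2-b(1+b)(2-b)\eta+b^2(2-b).$$
Its constant term lies in $(0,1)$. It equals $(1-b)^2>0$ at $\eta=1$ and is positive at $\eta=-1$. Both roots therefore lie inside the unit disc, and stability is decided as in (b). ∎

## Appendix E: Proof of Proposition 2

With $\mathbf b$ of length $N$ as above, let $\mathbf Q=Diag(b_i/(1+b_i))$. Then $\chi=\|\mathbf V_S^T\mathbf Q\mathbf V_S\|$ and $\sum_ib_i=k$.

*Part (a).* Since $b_i<1$, we have $\chi<1/2$, which proves the first claim. For the second, let $\mathbf A$ be diagonal with entries $a$ on $S$ and $1$ off $S$. Equation (10) becomes
$$\frac k{1+\kappa a^2}=\frac{(N-k)\kappa}{1+\kappa}.$$
This forces $\kappa a^2\to\infty$ as $a\to\infty$. Hence $\chi=\kappa a^2/(1+2\kappa a^2)\to1/2>2\rho$.

*Part (b).* The range of $\mathbf V_S$ is a uniformly distributed $k$-dimensional subspace. It almost surely meets the kernel of $\boldsymbol\Lambda$ only at zero, so $\mathbf G$ is invertible. By part (a), we may assume $\rho<1/4$.

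We use Gordon's escape theorem [14], with the constants quoted in [15, Theorem 4.2]. Let $\mathcal T$ be a closed subset of the unit sphere with Gaussian width $w=E[\max_{\mathbf u\in\mathcal T}\mathbf n^T\mathbf u]$, where $\mathbf n$ is standard Gaussian. If $w<m/\sqrt{m+1}$, a uniformly distributed subspace of codimension $m$ meets $\mathcal T$ with probability at most $3.5\exp(-(m/\sqrt{m+1}-w)^2/18)$.

We have $\chi\ge2\rho$ exactly when the range of $\mathbf V_S$ meets
$$\mathcal T=\{\mathbf u:\|\mathbf u\|=1,\ \mathbf u^T\mathbf Q\mathbf u\ge2\rho\},$$
which we may assume is nonempty. On this set, the Cauchy–Schwarz inequality gives
$$\mathbf n^T\mathbf u\le\sqrt{1-2\rho}\,\|(\mathbf I-\mathbf Q)^{-1/2}\mathbf n\|.$$
The trace of $(\mathbf I-\mathbf Q)^{-1}$ is $\sum_i(1+b_i)=N+k$, whatever the singular values are. Therefore
$$w\le\sqrt{(1-2\rho)(N+k)}=\sqrt{N-k-2\rho^2N}\le\sqrt{N-k}-\rho^2\sqrt N.$$
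The claim follows with $m=N-k$, since $m/\sqrt{m+1}\ge\sqrt m-1$. ∎

## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[2] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2153–2164, 2004.

[3] M. Luo, Q. Guo, M. Jin, Y. C. Eldar, D. Huang, and X. Meng, "Unitary approximate message passing for sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 69, pp. 6023–6039, 2021.

[4] M. Luo and Q. Guo, "Sparse Bayesian learning using approximate message passing with unitary transformation," arXiv:1908.06296, 2019.

[5] Q. Guo and J. Xi, "Approximate message passing with unitary transformation," arXiv:1504.04799, 2015.

[6] D. Gao, Q. Guo, M. Jin, G. Liao, and Y. C. Eldar, "Hyper-parameter auto-tuning for sparse Bayesian learning," arXiv:2211.04847, 2022.

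[7] J. Möderl, E. Leitinger, and B. H. Fleury, "General pruning criteria for fast SBL," arXiv:2509.21572, 2025.

[8] Z. Li, Y. Dong, and X. Zeng, "Sparsity via hyperpriors: A theoretical and algorithmic study under empirical Bayes framework," arXiv:2511.06235, 2025.

[9] R. Balaji, K.-L. Chen, D. Cabric, and B. D. Rao, "Sparse Bayesian learning algorithms revisited: From learning majorizers to structured algorithmic learning using neural networks," arXiv:2604.02513, 2026.

[10] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[11] S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," *IEEE Trans. Inf. Theory*, vol. 65, no. 9, 2019.

[12] R. Chartrand and W. Yin, "Iteratively reweighted algorithms for compressive sensing," in *Proc. IEEE ICASSP*, 2008.

[13] G. Schwarz, "Estimating the dimension of a model," *Ann. Statist.*, vol. 6, no. 2, pp. 461–464, 1978.

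[14] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317, pp. 84–106, 1988.

[15] M. Rudelson and R. Vershynin, "Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements," arXiv:math/0602559, 2006.
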